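\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Group Testing with General Correlation Using Minimal Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing with general correlation, the infected set is drawn from an arbitrary known distribution. Nikpey, Sarkar and Saeedi Bidokhti proved that it can be recovered with probability $1-\epsilon$ using $\frac{2}{\log(3/2)}H(X)+\frac{2\mu}{\epsilon}$ adaptive tests in expectation. Here $H(X)$ is the entropy of the distribution and $\mu$ is the expected number of infections.

We prove this theorem in a few lines, with half as many tests. The algorithm repeatedly tests a minimal pool that is positive with probability at least $1/3$. The analysis needs only the union bound and Markov's inequality.

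We then give a separate short argument showing that $H(X)+\mu+1$ tests suffice in expectation with zero error. None of the three coefficients in this bound can be lowered.
\end{abstract}

\section{Introduction}

Group testing seeks the infected members of a population by testing pools, each of which is positive exactly when it contains an infected member. Much of the probabilistic theory takes infections to be independent. This is a poor fit when they spread through households or networks, and so Nikpey, Sarkar and Saeedi Bidokhti \cite{NSS} allowed an arbitrary joint distribution. Their main theorem says that two numbers still control the cost of adaptive testing: the entropy and the expected number of infections. In this work, we give a simpler proof of that theorem.

After reviewing earlier work, we set up the model and state the theorem in Section~\ref{sec:model}. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:prior} sharpens the known zero-error bounds, and Section~\ref{sec:lower} shows that the resulting constants are optimal. The main proof does not depend on those two sections. Section~\ref{sec:last} closes with open directions.

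\subsection{Related Work}

In the combinatorial setting, the infected set is an unknown member of a family $E$ of sets of size at most $d$. Triesch \cite{Tri} showed that $\lceil\log|E|\rceil+d-1$ adaptive tests suffice, by searching along a greedy ordering of the nodes. For sets of size exactly $d$, Gonen, Langberg and Sprintson \cite{GLS} obtained $O(\log|E|+d\log^2d)$ from pools that split the remaining candidates in a balanced way. Vorobyev \cite{Vor} obtained $\log|E|+2\sqrt{d\log|E|}+O(d)$ by grouping nodes according to degree. These bounds do not take a prior into account.

In the probabilistic setting with independent nodes, Li et al.\ \cite{Li} and Kealy, Johnson and Piechocki \cite{KJP} derived entropy bounds from source codes. Doger and Ulukus \cite{DU} reached $H(X)+3\mu+1$ expected tests with zero error, and $H(X)+2\mu+1$ for identically distributed nodes.

The closest work is \cite{NSS}. Its algorithm first looks for pools whose probability of being positive lies in $[c,1-c]$. When that search fails, it tests the unlikely nodes together and, if they are negative, enters a second stage of individual tests. The main theorem follows by analyzing the posterior at the point of failure and modifying the algorithm so that the two stages alternate.

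We keep three ideas from \cite{NSS}: counting the tests that discard a constant fraction of the mass (their Lemma~4.4), stopping after a prescribed number of positive individual tests (Corollary~4.10), and choosing that number by Markov's inequality (Theorem~4.11). What we change is the choice of pool. Our rule is an instance of the folklore $1/3$--$2/3$ argument, familiar from separators in trees.

\subsection{Contributions}

\begin{itemize}
\item In Sections~\ref{sec:alg} and~\ref{sec:analysis}, we prove \cite[Theorem~4.11]{NSS} with its bound halved (Theorem~\ref{thm:main}). One selection rule replaces the search for a balanced pool, the analysis of its failure, the second stage, and the accounting for moves between the stages.
\item In Sections~\ref{sec:prior} and~\ref{sec:lower}, we show that $H(X)+\mu+1$ is the best zero-error bound of the form $\alpha H(X)+\beta\mu+\gamma$. This also recovers the zero-error guarantees of \cite[Section~4]{NSS} for every value of $c$.
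\end{itemize}

\section{Problem Formulation}\label{sec:model}

Let $G=(V,E)$ be a hypergraph on $n$ nodes, where the empty edge is allowed. Let $p$ be a known distribution on $E$. After deleting edges of probability zero, we may assume $p(e)>0$ for all $e\in E$. A \emph{target edge} $e^*$ is drawn from $p$, and its nodes are the infected ones. With $X$ the indicator vector of $e^*$ and logarithms in base $2$, put
\[
H(X)=\sum_{e\in E}p(e)\log\frac1{p(e)},\qquad \mu=\sum_{e\in E}p(e)\,|e|.
\]

\paragraph{Testing.} A test of a pool $T\subseteq V$ is positive if $T\cap e^*\neq\emptyset$, and negative otherwise. Each pool may depend on earlier results. We write $L$ for the number of tests performed.

\paragraph{Objective.} We want to prove \cite[Theorem~4.11]{NSS}, which states the following. For every $p$, every $0<\epsilon<1$ and every $0<c\le1/3$, some algorithm returns $e^*$ with probability at least $1-\epsilon$ and satisfies
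\begin{equation}\label{eq:goal}
\mathbb E[L]\le\frac{2}{\log\frac1{1-c}}\,H(X)+\frac{2\mu}{\epsilon}.
\end{equation}
The strongest case is $c=1/3$.

\section{Adaptive Testing: The Minimal Pool Rule}\label{sec:alg}

\subsection{Challenges and Ideas}

A balanced pool need not exist. For example, if $e^*$ is a uniformly random set of size $n-1$, then every nonempty pool is positive with probability at least $1-1/n$.

We therefore impose only a lower bound on the probability of a positive result, and take a minimal pool meeting it. Minimality then supplies an upper bound as well, unless the pool is a single node. A single node needs no upper bound, because a positive result identifies an infection.

\subsection{The Proposed Algorithm}

At any point of the run, let
\[
q(T)=\Pr(T\cap e^*\ne\emptyset\mid\text{the results so far}).
\]
The algorithm maintains a set $K$ of nodes that have tested positive on their own.

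\medskip
\noindent\textbf{Algorithm 1.} The input is $p$ and a cap $u\in\{0,1,2,\dots\}\cup\{\infty\}$. Start with $K=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item If $|K|=u$, return $K$.
\item Test an inclusion-minimal $T\subseteq V\setminus K$ with $q(T)\ge1/3$. If there is no such set, test $T=V\setminus K$.
\item If the result is positive and $|T|=1$, add the node of $T$ to $K$. If the result is negative and $T=V\setminus K$, return $K$.
\end{enumerate}

\begin{remark}
Since $q$ is monotone, a minimal pool can be found with at most $n+1$ evaluations of $q$. Start from $V\setminus K$, visit each node once, and delete it if $q$ stays at least $1/3$.
\end{remark}

\section{Analysis}\label{sec:analysis}

We first bound the number of tests for each fixed target, and then average over the target.

\begin{lemma}\label{lem:main}
When $e^*=e$, Algorithm~1 performs
\[
L\le\frac{\log(1/p(e))}{\log(3/2)}+\min\{u,\ |e|+1\}
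\]
tests. If $|e|\le u$, it returns $e$.
\end{lemma}

\begin{proof}
Call a test \emph{informative} if its observed result had probability at most $2/3$ given the earlier results. The total mass $\sum p(f)$ of the edges $f$ consistent with the results starts at $1$, never increases, and is always at least $p(e)$. Each informative test multiplies it by at most $2/3$. So there are at most $\log(1/p(e))/\log(3/2)$ informative tests.

Now consider a test $T$ that is not informative.
\begin{itemize}
\item If it is negative, then $q(T)<1/3$. Hence $T=V\setminus K$, and the algorithm stops.
\item If it is positive, then $q(T)>2/3$. By step~2, every proper subset of $T$ has $q<1/3$. By the union bound, $T$ is not the union of two proper subsets. Hence $|T|=1$, and $K$ grows.
\end{itemize}
Thus there is at most one such test for each value of $|K|$. Whenever a test is made, we have $K\subseteq e$ and $|K|<u$, which leaves at most $\min\{u,|e|+1\}$ values. This proves the bound on $L$.

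At the end, $K\subseteq e$, and either $V\setminus K$ has tested negative or $|K|=u$. If $|e|\le u$, both cases give $K=e$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $p$ and every $0<\epsilon<1$, Algorithm~1 with $u=\lfloor\mu/\epsilon\rfloor$ returns $e^*$ with probability at least $1-\epsilon$, and
\[
\mathbb E[L]\le\frac{H(X)}{\log(3/2)}+\frac{\mu}{\epsilon}.
\]
In particular, \eqref{eq:goal} holds for every $0<c\le1/3$.
\end{theorem}

\begin{proof}
Averaging Lemma~\ref{lem:main} over $e$ gives the bound on $\mathbb E[L]$. By Markov's inequality, the probability of error is at most $\Pr(|e^*|\ge u+1)\le\mu/(u+1)<\epsilon$.
\end{proof}

This completes the proof of the main theorem. Averaging the same lemma with other caps gives the following.

\begin{corollary}\label{cor:cap}
With a finite cap $u$, Algorithm~1 errs with probability at most $\Pr(|e^*|>u)$, and $\mathbb E[L]\le H(X)/\log(3/2)+u$. With $u=\infty$, it never errs, and $\mathbb E[L]\le H(X)/\log(3/2)+\mu+1$.
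\end{corollary}

\section{Recovering and Sharpening Prior Results}\label{sec:prior}

The first part of Corollary~\ref{cor:cap} gives the guarantees of \cite[Corollaries~4.10 and~4.12]{NSS}, which assume a bound on $|e^*|$ that holds with high probability.

That paper also has a zero-error bound \cite[Lemma~4.1]{NSS}. For $0<c<1/2$, its algorithm satisfies
\begin{equation}\label{eq:zero}
\mathbb E[L]\le\frac{H(X)}{\log\frac1{1-c}}+\frac{\mathbb E[\tilde\mu]}{1-2c}+1,
\end{equation}
where $\tilde\mu$ is the posterior mean of $|e^*|$ after the first stage. Their Theorem~4.9 replaces $\mathbb E[\tilde\mu]$ by $\mu f_2/f_1$ when all edge sizes lie in $[f_1,f_2]$. In fact $\mathbb E[\tilde\mu]=\mu$ by the tower property, so a zero-error bound of order $H(X)+\mu+1$ is already implicit in \cite{NSS}.

In \eqref{eq:zero}, either coefficient approaches $1$ only as the other diverges. The next theorem makes both equal to $1$. Its proof is a weighted version of the greedy-ordering approach of Triesch \cite{Tri}, carried out with Shannon's cumulative-probability code \cite{Sha}.

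\begin{theorem}\label{thm:sharp}
For every $p$, there is a deterministic algorithm that always returns $e^*$ and uses at most $\log(1/p(e^*))+|e^*|+1$ tests. Hence $\mathbb E[L]\le H(X)+\mu+1$.
\end{theorem}

\begin{proof}
We use induction on $n$. No test is needed when $n=0$, so let $n\ge1$.

\emph{Ordering the nodes.} For $i=1,\dots,n$, choose $v_i$ among the unchosen nodes to maximize
\[
a_i=\Pr(v_i\in e^*\text{ and }v_1,\dots,v_{i-1}\notin e^*).
\]
For $i<n$, the choice of $v_i$ gives
\[
a_{i+1}\le\Pr(v_{i+1}\in e^*\text{ and }v_1,\dots,v_{i-1}\notin e^*)\le a_i .
\]
Let $I$ be the index of the first infected node, with $I=n+1$ if $e^*=\emptyset$. Put $a_{n+1}=\Pr(e^*=\emptyset)$, so that $\Pr(I=i)=a_i$ for all $i$.

\emph{Finding $I$.} Set $x_i=a_1+\dots+a_{i-1}$ for $i\le n$, and $x_{n+1}=1$. The gap $x_{i+1}-x_i$ equals $a_i$ for $i<n$, and $a_n+a_{n+1}$ for $i=n$. In both cases it is at least $\max\{a_i,a_{i+1}\}$. Therefore $|x_j-x_I|\ge a_I>0$ for all $j\ne I$.

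For $0<t<1$, the pool $\{v_i: i\le n,\ x_i\le t\}$ is positive exactly when $x_I\le t$. We can thus bisect $[0,1]$ with one test per step, keeping a closed half that contains $x_I$. We stop when only one index $j$ has $x_j$ in the current interval, and then $j=I$. This happens at the latest when the length drops below $a_I$, so it takes at most $\log(1/a_I)+1$ tests.

\emph{Recursion.} If $I=n+1$, then $e^*=\emptyset$ and $a_I=p(e^*)$, and we are done. Otherwise, apply the induction hypothesis on $\{v_{I+1},\dots,v_n\}$ to the conditional law of $e^*\setminus\{v_I\}$ given $I$. The new target has probability $p(e^*)/a_I$ and size $|e^*|-1$. The total number of tests is at most
\[
\Big(\log\frac1{a_I}+1\Big)+\Big(\log\frac{a_I}{p(e^*)}+|e^*|\Big)
=\log\frac1{p(e^*)}+|e^*|+1.\qedhere
\]
\end{proof}

Theorem~\ref{thm:sharp} implies the guarantee \eqref{eq:zero} and that of \cite[Theorem~4.9]{NSS} for all $0<c<1/2$. For independent nodes, it improves both bounds of \cite{DU} quoted above.

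\section{Lower Bound and Optimality of the Constants}\label{sec:lower}

To see that Theorem~\ref{thm:sharp} is tight, we combine the source coding bound with the argument of \cite[Section~6.3]{NSS} that each infected node may need a test of its own.

\begin{proposition}
Let $\alpha,\beta,\gamma$ be constants. If every distribution admits a zero-error algorithm with $\mathbb E[L]\le\alpha H(X)+\beta\mu+\gamma$, then $\alpha,\beta,\gamma\ge1$.
\end{proposition}

\begin{proof}
By fixing any internal randomness, we may assume that the algorithms are deterministic.

First let $p$ be uniform on the $n$ singletons, so that $H(X)=\log n$ and $\mu=1$. The result sequences form a prefix code, so $\mathbb E[L]\ge\log n$. Letting $n\to\infty$ gives $\alpha\ge1$.

Next fix $d\ge0$, and let $V=\{1,\dots,d+1\}$ and $e_0=\{1,\dots,d\}$. Give $e_0$ mass $1-\delta$, and spread mass $\delta>0$ evenly over the $d+1$ sets that differ from $e_0$ in one node. When $e^*=e_0$, the tests must rule out all of these sets. Ruling out $e_0\setminus\{v\}$, for $v\in e_0$, requires a pool with $T\cap e_0=\{v\}$. Ruling out $V$ requires a pool with $T\cap e_0=\emptyset$. These pools are distinct, so $\mathbb E[L]\ge(1-\delta)(d+1)$.

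As $\delta\to0$, we have $H(X)\to0$ and $\mu\to d$. Hence $\beta d+\gamma\ge d+1$. Taking $d=0$ gives $\gamma\ge1$, and letting $d\to\infty$ gives $\beta\ge1$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:last}

The main theorem of \cite{NSS} follows from one property of minimal pools: each test removes at least a third of the remaining mass, identifies an infected node, or ends the search. A second short argument gives the optimal coefficients for zero error.

These coefficients are optimal over all distributions, but particular distributions need far fewer than $\mu$ tests \cite[Section~6.2]{NSS}. Our results do not determine the optimal cost for a given distribution. We have also not treated the noisy and semi-non-adaptive extensions in \cite{NSS}, and it would be interesting to know whether minimal pools simplify the noisy case.

\end{document}
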